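# Separating the Speed of Adjustment from Smooth Structural Change in Trending Cointegrated Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how accurately the adjustment coefficients $\alpha$ of a vector error-correction model can be recovered when both they and the cointegrating vectors $\beta$ change after a known intervention, and the data have a linear trend. The innovations are Gaussian, the parameters stay in a small neighbourhood of a pre-intervention $I(1)$ baseline, and the paths of $\alpha$ and $\beta$ have Hölder exponents $a,b\in(1/2,1]$. We find the pointwise minimax rate for $\alpha$, up to logarithmic factors, for every dimension, rank and lag order. If each equilibrium error of the baseline is correlated with the permanent shocks at some lag, the exponent of the rate is
$$\min\left\{\frac{a(2b-1)}{2a+1},\ (a+2b-2)_+\right\}.$$
Otherwise no polynomial rate is attainable, even for Lipschitz paths. With a common Hölder exponent below $2/3$, no estimator is uniformly consistent at any baseline. The upper bound is attained by an estimator built from determinants of a few well separated observations.

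## 1 Introduction

An error-correction model describes a long-run relation through two objects (Engle & Granger, 1987; Johansen, 1995). The cointegrating vectors $\beta$ say where the equilibrium is, and the adjustment coefficients $\alpha$ say how the variables return to it. After a policy change or a major shock either may move, and the two movements have different economic meanings.

Work on gradual change has concentrated on $\beta$. Park and Hahn (1999) and Bierens and Martins (2010) use series approximations. Phillips, Li and Gao (2017) develop kernel estimation, and Li, Phillips and Gao (2020) extend it to regressors with deterministic trends. Gao, Peng and Yan (2023) let $\alpha$ vary but hold $\beta$ fixed.

Liao and Wang (2026) let both objects move after a known intervention date, with the aim of telling the two movements apart. For any Hölder exponent $\gamma\in(1/2,1]$, and under high-level conditions, they state that a local Johansen estimator of $\alpha$ converges at the square root of the local sample size. The argument is that $\beta$ is estimated super-consistently, so its estimation error can be ignored. Balanced against the smoothing bias, this corresponds to the usual nonparametric rate $T^{-\gamma/(2\gamma+1)}$.

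Their model has an unrestricted intercept, which in general produces a linear trend. Their limit theory, however, concerns a fixed parameter path and assumes that the levels are of order $\sqrt T$. We determine how far their conclusion can be extended to trending data, uniformly over the Hölder class, by any estimator. We work with Gaussian innovations and paths near the pre-intervention parameters, and obtain three results.

First, the rate $T^{-\gamma/(2\gamma+1)}$ is unattainable for every $\gamma<1$, and uniform consistency is impossible for $\gamma<2/3$. Both statements hold at every trending baseline. The threshold $2/3$ comes from an interaction between the two paths: small movements of $\beta$ create large equilibrium errors, and small movements of $\alpha$ pass these errors into the measured permanent shocks.

Second, there is a dichotomy among baselines. Suppose some equilibrium error is independent of the permanent shocks, as in the textbook case of a strictly exogenous common trend. Then uniform consistency fails for every $\gamma<1$, and no polynomial rate is possible at $\gamma=1$.

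Third, at all other baselines we construct an estimator that attains the lower bounds up to logarithmic factors whenever they decay polynomially. It needs no estimate of the path of $\beta$, and it takes the short-run parameters from the pre-intervention sample.

Section 2 sets out the model and the estimator. Section 3 states the bounds, Section 4 gives their consequence for testing, and Section 5 lists what remains open. The proofs of the main results are in Appendix A.

## 2 Smooth changing cointegrating model with a linear trend

The closest lower bounds that we know of concern models without unit roots. Arkoun and Pergamenchtchikov (2008) study the pointwise minimax risk for a time-varying autoregressive coefficient. Wang, Brown, Cai and Levine (2008) show that a rough mean can imitate noise and so slow down variance estimation. Wei, Xie and Rahnev (2021) bound the error in estimating serial correlation against a drifting background.

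We borrow from Wang et al. the idea of a random nuisance path that imitates a change in second moments. Here the nuisance path multiplies a trending regressor. Its effect on a single observation can therefore diverge, but it is confined to the column space of $\alpha$, which is itself unknown and moving.

### 2.1 Model setup and identification

Let $X_t\in\mathbb R^p$, with $X_t=0$ for $t\le0$, satisfy
$$
\Delta X_t=\Pi_tX_{t-k}+\Gamma Z_t+\mu+\varepsilon_t,\qquad \Pi_t=\alpha(t/T)\beta(t/T)',\qquad t=1,\dots,T. \tag{1}
$$
Here $Z_t=(\Delta X_{t-1}',\dots,\Delta X_{t-k+1}')'$ and $\Gamma=(\Gamma_1,\dots,\Gamma_{k-1})$. The matrices $\alpha,\beta$ are $p\times r$ with $1\le r<p$, and the first $r$ rows of $\beta$ form $I_r$. Up to a known fraction $\delta^*\in(0,1)$ of the sample they equal the baseline values $(\alpha_0,\beta_0)$. The target is $\alpha(\delta_0)$ at a fixed $\delta_0\in(\delta^*,1)$.

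For constant parameters define
$$
A(z)=(1-z)\Big(I-\sum_{i<k}\Gamma_iz^i\Big)-\alpha\beta'z^k,\qquad A(z)^{-1}=\sum_{j\ge0}\Theta_jz^j,\qquad K_j=\Theta_j\Sigma\alpha_\perp ,
$$
where $\Sigma=\operatorname{Var}\varepsilon_t$. Thus $K_j$ is the covariance of $X_{t+j}$ with the permanent shock $\alpha_\perp'\varepsilon_t$. For $j\ge k$,
$$
H_j:=K_j-K_{j-1}-\sum_{i<k}\Gamma_i(K_{j-i}-K_{j-i-1})=\alpha\beta'K_{j-k}.
$$
Put $J=pk+k-1$. If $[K_0,\dots,K_{pk-1}]$ has rank $p$, then
$$
\alpha\beta'=[H_k,\dots,H_J]\,[K_0,\dots,K_{pk-1}]^{+}, \tag{2}
$$
and $\alpha$ consists of the first $r$ columns of this matrix. We call the baseline **coupled** if this rank condition holds there, and **decoupled** otherwise. The condition is a form of Kalman's controllability condition.

Write $\Theta_j^0$ for $\Theta_j$ at the baseline. Under Assumption 1 below, the Granger representation theorem (Johansen, 1995, Chapter 4) gives $\Theta^0_j\to\Theta_\infty$ geometrically. The limit has the column space of $\beta_{0\perp}$, and its kernel is the column space of $\alpha_0$.

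Suppose the baseline is decoupled. The Cayley–Hamilton theorem, applied to the companion matrix, gives $x\neq0$ with $x'\Theta^0_j\Sigma\alpha_{0\perp}=0$ for all $j$. The columns of $\Sigma\alpha_{0\perp}$ span a complement of $\ker\Theta_\infty$, so letting $j\to\infty$ gives $x'\Theta_\infty=0$. Hence the baseline is decoupled exactly when
$$
v_0'\beta_0'\Theta^0_j\Sigma\alpha_{0\perp}=0\quad\text{for all } j\ge0\text{ and some }v_0\ne0. \tag{3}
$$
In words, some equilibrium error is independent of all the permanent shocks.

For $k=r=1$, condition (3) reads $\beta_0'\Sigma\alpha_{0\perp}=0$. An example is a pair of prices that correct symmetrically towards each other: $\Sigma=I$, $\beta_0=(1,-1)'$ and $\alpha_0=-\beta_0/4$.

### 2.2 Determinant estimation of the adjustment coefficients

Let $\widehat\alpha_0,\widehat\Gamma,\widehat\mu,\widehat\Sigma$ be Johansen's estimators from the pre-intervention sample. Let $S_1$ select the $r$ rows that maximise $|\det S_1\widehat\alpha_0|$, and let $S_2$ select the other rows.

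Put $q=r+p(k-1)$. For a $(q+1)\times q$ matrix $Y$, define the cofactor vector $\kappa(Y)\in\mathbb R^{q+1}$ by $\kappa(Y)'x=\det[Y,x]$. Draw independent $\zeta_t\sim N(0,I_p)$ and set
$$\Delta_t^\pm=\Delta X_t-\widehat\mu\pm\widehat\Sigma^{1/2}\zeta_t .$$

Take every $\ell$-th date in the window $|t/T-\delta_0|\le h$. Divide these dates into consecutive groups of $q+1$, discarding any remainder. For each group form the following matrices, with one row for each date $t$ of the group:
$$
Y^\pm:\ \big((S_1\Delta_t^\pm)',Z_t'\big),\qquad U:\ (S_2\Delta_t^-)',\qquad V_j:\ (X_{t+j}-X_{t-1})'.
$$
Define
$$
\Psi=\frac{\kappa(Y^+)\,\kappa(Y^-)'}{\det(I+Y^{+\prime}Y^+)},\qquad
\widehat K_j=\frac{\sum_{\rm groups}V_j'\Psi U}{\sum_{\rm groups}\operatorname{tr}\Psi},\qquad 0\le j\le J. \tag{4}
$$
The estimator $\widehat\alpha(\delta_0)$ is the first $r$ columns of the right side of (2), evaluated at $\widehat K_j$ and $\widehat\Gamma$.

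### 2.3 Remark on determinant estimation

A one-period change of order $T^{-b}$ in $\beta$ multiplies a level of order $T$. The error-correction term can therefore contain an irregular deterministic sequence of size $T^{1-b}$. Each ingredient of (4) deals with one consequence of this.

- The identity $\kappa(Y^-)'Y^-=0$ removes the error-correction term from $U$, and it requires $\alpha$ to be nearly constant only within a group. This resembles quasi-differencing in panels (Holtz-Eakin, Newey & Rosen, 1988; Bonhomme, 2012).
- The spacing $\ell$ makes the regressors at one date almost independent of the shocks at the other dates of the group.
- The denominator keeps $\Psi$ stochastically bounded, however large or ill conditioned the regressors are.
- Adding and subtracting $\zeta_t$ prevents that denominator from creating a bias. This device is known as data fission (Rasines & Young, 2023; Leiner, Duan, Wasserman & Ramdas, 2025).

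### 2.4 Assumptions for identification and estimation

**Assumption 1 (Gaussian $I(1)$ baseline).** The $\varepsilon_t$ are i.i.d. $N(0,\Sigma)$ with $\Sigma>0$, and $\alpha_0$ has rank $r$. At the baseline, $\det A(z)$ has a zero of order exactly $p-r$ at $z=1$ and no other zero in $|z|\le1$.

**Assumption 2 (Linear trend).** $\alpha_{0\perp}'\mu\neq0$.

**Assumption 3 (Hölder paths).** Fix $a,b\in(1/2,1]$ and $L>0$. The class $\mathcal P$ consists of the paths that equal $(\alpha_0,\beta_0)$ on $[0,\delta^*]$, stay within distance $\varrho$ of it, and satisfy
$$
\|\alpha(\delta)-\alpha(\delta')\|\le L|\delta-\delta'|^a,\qquad\|\beta(\delta)-\beta(\delta')\|\le L|\delta-\delta'|^b .
$$
The radius $\varrho>0$ is fixed, and is small enough in terms of the baseline.

Throughout, $\gamma=\min(a,b)$ and $\eta=T^{1-b}$. Constants $c,C>0$ and order symbols are uniform over $\mathcal P$, and $T$ is sufficiently large.

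## 3 Large sample theory for the adjustment coefficients

Define the minimax error
$$
\mathcal R_T=\inf\Big\{x>0:\ \inf_{\widetilde\alpha}\ \sup_{\mathcal P}\ \mathbb P\big(\|\widetilde\alpha-\alpha(\delta_0)\|>x\big)\le\tfrac15\Big\}.
$$
The inner infimum is over all estimators. They may be randomised and may use the true $\alpha_0,\beta_0,\Gamma,\mu,\Sigma$.

### 3.1 Stability of the changing system

**Lemma 1 (Stability).** Under Assumptions 1 and 3 there is $\rho<1$ such that
$$
\Delta X_t=\sum_{s=1}^t\Phi_{t,s}(\mu+\varepsilon_s),\qquad\|\Phi_{t,s}\|\le C(\rho^{t-s}+T^{-b}),
$$
and $\|\operatorname{Var}X_t\|\le CT$. In particular, $\Delta X_t$ and $\Pi_tX_{t-k}$ have means of order $\eta$ and bounded variances.

The lemma takes the place of a high-level assumption on the levels. It is needed because a product of changing matrices with unit eigenvalues need not stay bounded.

### 3.2 Lower bounds

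**Theorem 1 (Lower bounds).** Let Assumptions 1–3 hold.

(i) At every baseline, $\mathcal R_T\ge c\,T^{-a(2b-1)/(2a+1)}$.

(ii) At a decoupled baseline, $\mathcal R_T\ge c$ if $b<1$, and $\mathcal R_T\ge c/\log T$ if $b=1$.

(iii) At every baseline, $\mathcal R_T\ge c\min\{1,\ T^{2-a-2b}/\log T\}$.

The bounds remain true when $\mathcal P$ is restricted to infinitely differentiable paths.

The order in (iii) can be read as a product. Movements of $\beta$ create equilibrium errors of size $\eta$. Movements of $\alpha$ pass a fraction $T^{-a}$ of them into the measured permanent shocks. The resulting false covariance, of size $\eta^2T^{-a}$, imitates a change in the matrices $K_j$.

### 3.3 Convergence of the estimator

**Theorem 2 (Upper bound).** Let Assumptions 1–3 hold at a coupled baseline. Suppose $C_0\log T\le\ell\le(\log T)^2$, where $C_0=1/\log(1/\rho)$, and suppose that
$$
\epsilon_T=h^a+T^{1-b}\Big(\frac{\ell}{Th}\Big)^{1/2}+T^{2-2b}\Big(\frac\ell T\Big)^a\to0 .
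$$
Then $\widehat\alpha(\delta_0)-\alpha(\delta_0)=O_p(\epsilon_T)$, uniformly over $\mathcal P$.

### 3.4 The minimax exponent

**Theorem 3 (Minimax exponent).** Under Assumptions 1–3,
$$
\lim_{T\to\infty}\frac{-\log\mathcal R_T}{\log T}=
\begin{cases}
\min\Big\{\dfrac{a(2b-1)}{2a+1},\ (a+2b-2)_+\Big\}&\text{at a coupled baseline},\\[2mm]
0&\text{at a decoupled baseline}.
\end{cases}
$$

For a common exponent $a=b=\gamma$, as in Liao and Wang (2026), the limit is as follows.

| Range of $\gamma$ | Coupled baseline | Decoupled baseline |
|---|---|---|
| $1/2<\gamma\le2/3$ | $0$ | $0$ |
| $2/3\le\gamma\le1/\sqrt2$ | $3\gamma-2$ | $0$ |
| $1/\sqrt2\le\gamma\le1$ | $\gamma(2\gamma-1)/(2\gamma+1)$ | $0$ |

The usual exponent $\gamma/(2\gamma+1)$ is reached only when $\gamma=1$ and the baseline is coupled.

## 4 Testing for a change in the speed of adjustment

After constancy of $\Pi_t$ has been rejected, one would like to know whether $\alpha$ has moved. For paths in $\mathcal P$, with $\beta$ free to move under both hypotheses, consider
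$$
H_0:\ \alpha(\cdot)\equiv\alpha_0\qquad\text{against}\qquad H_1:\ \|\alpha(\delta_0)-\alpha_0\|\ge x_T .
$$

**Corollary 1.** Let Assumptions 1–3 hold. Let $x_T$ be the bound in Theorem 1(i) or, at a decoupled baseline, the bound in Theorem 1(ii), with $c$ small enough. Then for every test the maximal type I and type II error probabilities sum to at least $1/2$.

Thus, at a decoupled baseline with $b<1$, a small change in the speed of adjustment can remain undetectable although its size does not shrink with $T$.

## 5 Conclusion

In a trending system, uniform inference on the speed of adjustment cannot treat a moving cointegrating vector as known. Over the Hölder classes studied here, a polynomial rate is possible exactly when the baseline is coupled and $a+2b>2$.

We have not determined the logarithmic factors. In particular, we leave open whether uniform consistency is possible at a coupled baseline with $a+2b=2$, or at a decoupled baseline with $b=1$. The estimator uses Gaussianity, and its bandwidth depends on $a$ and $b$. It shows that the exponents are attainable, and we make no claim about its finite-sample performance.

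## Appendix A

Auxiliary notation is local to each proof.

### Proof of Lemma 1

The argument adapts the subdivision method of Young (1936), in the discrete form used by Davie (2008).

Let $\mathbf A_t$ be the companion matrix of (1) in levels, and put $\mathbf A_{t,s}=\mathbf A_t\cdots\mathbf A_{s+1}$. For small $\varrho$, exactly $p-r$ eigenvalues of $\mathbf A_t$ lie near one. Let $P_t$ be their spectral projection and $Q_t=I-P_t$.

The matrix $\mathbf A_t$ fixes every vector $(x',\dots,x')'$ with $\beta(t/T)'x=0$. These vectors form a space of dimension $p-r$, which is therefore the range of $P_t$. Hence $\mathbf A_tP_t=P_t\mathbf A_t=P_t$. Since $P_t$ is a smooth function of the parameters and its range depends only on $\beta$,
$$
\|P_t-P_s\|\le C(|t-s|/T)^\gamma,\qquad\|Q_tP_{t-1}\|\le CT^{-b}.
$$

Choose an operator norm in which $\|\mathbf A_0Q_0\|<1$. For small $\varrho$ there is $\rho<1$ that bounds $\|\mathbf A_tQ_t\|$ and $\|\mathbf A_tQ_tQ_s\|$ for all $s,t$. We have
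$$
\begin{aligned}
Q_t\mathbf A_{t,s}&=\mathbf A_tQ_t\,(Q_{t-1}\mathbf A_{t-1,s})+\mathbf A_tQ_tP_{t-1}\mathbf A_{t-1,s},\\
\mathbf A_{t,s}Q_s&=(\mathbf A_{t,s+1}Q_{s+1})\,\mathbf A_{s+1}Q_{s+1}Q_s+\mathbf A_{t,s+1}P_{s+1}Q_s .
\end{aligned}
$$
If $C_1\ge1$ bounds the products over all proper subintervals of $[s,t]$, iteration gives
$$
\|Q_t\mathbf A_{t,s}\|\le C\rho^{t-s}+CC_1T^{-b},\qquad
\|Q_t\mathbf A_{t,s}P_s\|+\|P_t\mathbf A_{t,s}Q_s\|\le CC_1T^{-\gamma}. \tag{A.1}
$$

Put $R_{t,s}=P_t(\mathbf A_{t,s}-I)P_s$ and $\omega=((t-s)/T)^\gamma$. We show by induction on $t-s\le c_0T$ that $\|\mathbf A_{t,s}\|\le C_1$ and $\|R_{t,s}\|\le C_2\omega^2$. For $t-s\le1$ we have $R_{t,s}=0$. Otherwise let $u=\lfloor(s+t)/2\rfloor$. Inserting $I=P_u+Q_u$ and using (A.1),
$$
P_t\mathbf A_{t,s}P_s=(P_tP_u+R_{t,u})(P_uP_s+R_{u,s})+O(C_1^2T^{-2\gamma}).
$$
The terms of the product satisfy
$$
\begin{gathered}
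P_tP_uP_s-P_tP_s=-(P_t-P_u)Q_u(P_s-P_u),\\
R_{t,u}P_uP_s=R_{t,u}(I+P_s-P_u),\qquad P_tP_uR_{u,s}=(I+P_t-P_u)R_{u,s}.
\end{gathered}
$$
Each half has at most two thirds of the length of $[s,t]$. Therefore
$$
\|R_{t,s}\|\le\big\{(1+C\omega)(2/3)^{2\gamma-1}C_2+C_2^2\omega^2+CC_1^2\big\}\,\omega^2 .
$$
Also $\mathbf A_{t,s}=P_tP_s+R_{t,s}+P_t\mathbf A_{t,s}Q_s+Q_t\mathbf A_{t,s}$, so
$$\|\mathbf A_{t,s}\|\le C+C_2\omega^2+CC_1T^{-\gamma}.$$
Since $2\gamma>1$, the induction closes if we choose $C_1$ large, then $C_2$ large, and then $c_0$ small.

Any interval splits into boundedly many pieces of length at most $c_0T$. So all the products are bounded, and $\|\operatorname{Var}X_t\|\le CT$.

For $s<t$, the matrix $\Phi_{t,s}$ is a block of $(\mathbf A_t-I)Q_t(Q_{t-1}+P_{t-1})\mathbf A_{t-1,s}$, and (A.1) gives the stated bound. Summing it over $s$ bounds the mean of $\Delta X_t$ by $C\eta$. Summing its square bounds the variance by $C(1+T^{1-2b})$. Equation (1) transfers both bounds to $\Pi_tX_{t-k}$. ∎

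### Proof of Theorem 1 and Corollary 1

We use Le Cam's method with two mixtures (Tsybakov, 2009, Chapter 2). Steps 1 and 2 replace the model by a simpler one. Steps 3–5 construct the priors.

#### Step 1: coordinates

Put
$$
F=(\alpha_0'\Sigma^{-1}\alpha_0)^{1/2},\qquad N_1=\alpha_0F^{-1},\qquad N_2=\Sigma\alpha_{0\perp}(\alpha_{0\perp}'\Sigma\alpha_{0\perp})^{-1/2}.
$$
Then $\varepsilon_t=N_1e_t+N_2u_t$, where $(e_t,u_t)$ is standard normal. Define baseline residuals by
$$
\Delta X_t-\alpha_0\beta_0'X_{t-k}-\Gamma Z_t-\mu=N_1\tilde e_t+N_2\tilde u_t .
$$
They are in one-to-one correspondence with the data, because $X_t=\sum_{s=1}^t\Theta^0_{t-s}(\mu+N_1\tilde e_s+N_2\tilde u_s)$. In particular,
$$
z_t:=F\beta_0'X_{t-k}=\bar z_t+\sum_{s<t}(\phi_{t-s}\tilde e_s+\lambda_{t-s}\tilde u_s). \tag{A.2}
$$
Here $\bar z_t$ is deterministic and bounded. The coefficients $(\phi_j,\lambda_j)=F\beta_0'\Theta^0_{j-k}(N_1,N_2)$ vanish for $j<k$ and decay geometrically.

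Fix a unit vector $v\in\mathbb R^r$. At a decoupled baseline use (3) to choose it so that $v'\lambda_j=0$ for all $j$.

By Assumption 2, $\Theta_\infty\mu$ is a nonzero vector orthogonal to $\beta_0$, so its last $p-r$ entries are not all zero. Choose $\iota\in\mathbb R^p$ with first $r$ entries zero and $\iota'\Theta_\infty\mu=1$. Then
$$
\iota'X_{t-k}=x_t+\check x_t,\qquad x_t=t+\iota'\Theta_\infty N_2\sum_{s<t}\tilde u_s ,
$$
where $\check x_t$ is a bounded deterministic term plus a geometrically weighted sum of past residuals.

#### Step 2: a simpler experiment

Small constants $c_1,c_2,\theta_0$ will be fixed, in this order, in Lemma A.1. Let $\theta\le\theta_0$ satisfy $\theta T^a\to\infty$, and put
$$
\sigma=c_1T^{-b},\qquad h=(\theta/c_1)^{1/a},\qquad\mathcal I=\{t:|t/T-\delta_0|\le h\}.
$$
Take $\psi\in C^\infty$ supported in $(-1,1)$ with $0\le\psi\le\psi(0)=1$, and let $\psi_t=\psi((t/T-\delta_0)/h)$. Vectors without a time index are stacked over $\mathcal I$, and $\|\cdot\|_\infty$ is the largest norm of a block.

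Let $G$ and $\Lambda$ be the strictly lower block triangular matrices with blocks $\psi_tvv'\phi_{t-s}$ and $\psi_tvv'\lambda_{t-s}$. Put
$$M=I-\theta G,\qquad D_x=\operatorname{diag}(x_tI_r),\qquad D_0=\operatorname{diag}(tI_r).$$
The norm $\|B\|_*=\max_t\sum_s(1+|t-s|)\|B_{ts}\|$ is submultiplicative, and $\|G\|_*+\|\Lambda\|_*\le C$. Hence $\|M^{-1}-I\|_*\le C\theta$ for small $\theta_0$.

For deterministic sequences $\xi_t\in\mathbb R^r$ and $f_t\in\mathbb R^{p-r}$, define two laws for the residuals. Under both, $(\tilde e_t,\tilde u_t)=(e_t,u_t)$ outside $\mathcal I$, and $\tilde u=u+f$. In addition,
$$
\mathbb Q_0(\xi,f):\ M\tilde e=Me+D_x\xi,\qquad\qquad\mathbb Q_1(\xi,f):\ M\tilde e=e+\theta\Lambda\tilde u+D_x\xi .
$$

Choose signs $\varsigma_t=\pm1$ recursively, giving $\varsigma_t$ the sign of the sum below, so that
$$
\Big|\varsigma_t+\sum_{s\in\mathcal I,\,s<t}v'\phi_{t-s}v\,\varsigma_s\Big|\ge1. \tag{A.3}
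$$
Put $\xi^*_t=\sigma T\varsigma_tv/t$. Call $(\xi,f)$ *admissible* if
$$\|\xi-\xi^*\|_\infty\le c_2\sigma,\qquad\|f\|_\infty\le c_1\sigma T^{1-a},\qquad\text{and } f=0\text{ when }b=1 .$$

**Lemma A.1.** For $j\in\{0,1\}$ and each admissible $(\xi,f)$ there is a $C^\infty$ path in $\mathcal P$ with
$$\alpha(\delta_0)=\alpha_0+j\theta N_1vv'F+O(T^{-a})$$
whose law $\mathbb P$ satisfies $\operatorname{TV}(\mathbb P,\mathbb Q_j(\xi,f))\le C\theta+o(1)$. Both statements are uniform in $(\xi,f)$. If $j=0$ and $f=0$, then $\alpha(\cdot)\equiv\alpha_0$.

*Proof.* The constants $C$ in this proof do not depend on $c_1,c_2,\theta_0$.

*Means under $\mathbb Q_j$.* Since $\|f\|_\infty\to0$, we have $\mathbb E_{\mathbb Q}x_t=t(1+o(1))$ on $\mathcal I$. Also $\mathbb E_{\mathbb Q}\tilde e=M^{-1}\{(\mathbb E_{\mathbb Q}D_x)\xi+j\theta\Lambda f\}$. Thus
$$
\|\mathbb E_{\mathbb Q}\tilde e_t-\sigma T\varsigma_tv\|\le C(c_2+\theta+o(1))\,\sigma T,\qquad\mathbb E_{\mathbb Q}\,\iota'X_{t-k}=t(1+o(1)).
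$$
If $b<1$, then $\sigma T\to\infty$. In that case (A.2) and (A.3) show, for small $c_2$ and $\theta_0$, that
$$\bar s_t:=\mathbb E_{\mathbb Q}\,v'(z_t+\tilde e_t)\quad\text{satisfies}\quad|\bar s_t|\ge\sigma T/2 .$$
Put $\nu_t=f_t/\bar s_t$ if $b<1$ and $\nu_t=0$ if $b=1$. Then $\|\nu_t\|\le2c_1T^{-a}$.

Let $\chi^0=\xi$ if $j=1$ and $\chi^0=M^{-1}\xi$ if $j=0$. Let $d_t$ be $j\theta\psi_tvv'z_t+\chi^0_t\,\iota'X_{t-k}$ minus the conditional mean of $\tilde e_t$ given the past under $\mathbb Q_j$. Explicitly,
$$
d_t=\begin{cases}\chi_t^0\check x_t+\theta\psi_tvv'z_t^{\rm out},&j=1,\\[1mm]
\chi_t^0\check x_t+\sum_s(M^{-1})_{ts}\,\xi_s(x_t-x_s),&j=0,\end{cases}
$$
where $z_t^{\rm out}$ consists of $\bar z_t$ and the terms of (A.2) with $s<\min\mathcal I$. Hence $\|\mathbb E_{\mathbb Q}d_t\|\le C(\sigma+\sigma^2T+\theta)$. Set
$$
\chi^1_t=-\frac{\mathbb E_{\mathbb Q}d_t}{\mathbb E_{\mathbb Q}\,\iota'X_{t-k}},\qquad\chi_t=\chi^0_t+\chi^1_t .
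$$
Then $\|\chi^1_t\|\le C(\theta+o(1))/T$. So $\|\chi_t\|\le C\sigma$ once $\theta_0\le c_1$.

*The path.* For $t\in\mathcal I$ put $\Xi_t=I_r+j\theta\psi_tvv'$ and
$$
\alpha(t/T)=(N_1+N_2\nu_tv')\,\Xi_tF,\qquad\beta(t/T)'=\beta_0'+F^{-1}\Xi_t^{-1}\chi_t\iota' .
$$
Use the baseline values at other dates. The choice of $\iota$ preserves the normalisation of $\beta$.

These values differ from the smooth path $\big(\alpha_0+j\theta\psi((\delta-\delta_0)/h)N_1vv'F,\ \beta_0\big)$ by at most $Cc_1T^{-a}$ in $\alpha$ and $Cc_1T^{-b}$ in $\beta$. Interpolate the differences by disjoint $C^\infty$ bumps of width $1/T$. Since $\theta/h^a=c_1$, the resulting path has Hölder constants at most $Cc_1$. It lies in $\mathcal P$ when $c_1$ and $\theta_0$ are small.

*Comparison of the laws.* Put $s_t=\Xi_tz_t+\chi_t\iota'X_{t-k}$. Then $\Pi_tX_{t-k}=(N_1+N_2\nu_tv')s_t$, so under $\mathbb P$,
$$
\tilde e_t=e_t+s_t-z_t,\qquad\tilde u_t=u_t+\nu_tv's_t\qquad(t\in\mathcal I).
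$$
Under both laws, the residual at each date is conditionally normal with identity covariance. The two conditional means differ by
$$
\big(d_t+\chi_t^1\iota'X_{t-k},\ \ \nu_tv's_t-f_t\big). \tag{A.4}
$$
All conditional means are affine in the past residuals. By the definitions of $\chi^1_t$ and $\nu_t$, induction on $t$ shows that the residuals have the same means under both laws and that (A.4) has mean zero. Twice the Kullback–Leibler divergence of $\mathbb P$ from $\mathbb Q_j$ is therefore the sum over $\mathcal I$ of the total variances of (A.4) under $\mathbb P$.

By Lemma 1, $s_t$ has bounded variance and $\iota'X_{t-k}$ has variance $O(T)$. Since $\sigma^2T\to0$, the variables $z_t,\tilde e_t,\tilde u_t$ also have bounded variances. The variance of $z_t^{\rm out}$ decays geometrically in $t-\min\mathcal I$, and the other terms of $d_t$ have variance $O(\sigma^2)$. The divergence is thus at most
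$$
C\big(T\sigma^2+\theta^2+T^2\max_t\|\chi^1_t\|^2+T^{1-2a}\big)\le C\theta^2+o(1).
$$
Pinsker's inequality completes the proof. ∎

Now suppose that two priors on $(\xi,f)$ give probability $1-o(1)$ to admissible pairs, and that the corresponding mixtures of $\mathbb Q_0$ and $\mathbb Q_1$ are within $1/4$ in total variation. Condition each prior on admissibility. For small $\theta_0$, Lemma A.1 gives two mixtures of laws from $\mathcal P$ that are within $1/2$ of each other.

Any test between these mixtures has error probabilities summing to at least $1/2$. The values of $\alpha(\delta_0)$ under them are at least $c\theta$ apart. Hence every estimator errs by at least $c\theta/2$ with worst-case probability at least $1/4$, and $\mathcal R_T\ge c\theta/2$. It remains to construct such priors.

#### Step 3: the form of the priors

Let $w$ have independent coordinates with density $2\sin^2(\pi x)$ on $[0,1]$. The square root of this density is absolutely continuous on $\mathbb R$, and its derivative has $L^2$ norm $\pi$. Squared Hellinger distance is subadditive over products, so for every fixed vector $y$,
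$$
\operatorname{TV}(w,\,w+y)\le\pi\|y\|. \tag{A.5}
$$

Under hypothesis $j$ we take
$$\xi=\xi^*+c_3\sigma w+D_0^{-1}g^j,\qquad c_3=c_2/(2\sqrt r),$$
where $(g^j,f)$ is independent of $w$. The condition on $\xi$ in the definition of admissibility holds if $\|g^j\|_\infty\le c_2\delta^*\sigma T/2$. Under the $j$-th mixture,
$$
M\tilde e=y^j+D_x(\xi^*+c_3\sigma w)+(D_xD_0^{-1}-I)g^j, \tag{A.6}
$$
where
$$y^0=Me+g^0,\qquad y^1=e+\theta\Lambda\tilde u+g^1 .$$

In each construction the $\tilde u_t$ will be independent and centred with bounded variances. By Kolmogorov's inequality, the event
$$\mathcal E=\Big\{\max_{t\in\mathcal I}|x_t-t|\le T^{1/2}(\log T)^{1/4}\Big\}$$
then has probability $1-o(1)$.

#### Step 4: proof of (i)

Take $g^0=g^1=0$ and $f=0$. Then $y^1-y^0=\theta(Ge+\Lambda u)$, whose expected norm is at most $C\theta\sqrt{Th}$. Condition on everything except $w$ and apply (A.5) on $\mathcal E$. The mixtures are within
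$$
o(1)+\frac{C\theta\sqrt{Th}}{\sigma T}\le o(1)+C\,\theta^{1+1/(2a)}\,T^{b-1/2}
$$
of each other. This is below $1/4$ for $\theta=cT^{-a(2b-1)/(2a+1)}$ with $c$ small.

#### Step 5: proof of (ii) and (iii)

We shall choose centred Gaussian $(g^j,f)$ with three properties, for a sufficiently small constant $c_4$.

1. Each coordinate of $g^j$ has standard deviation at most $c_4\sigma T/\sqrt{\log T}$.
2. Each coordinate of $f$ has standard deviation at most $c_4\sigma T^{1-a}/\sqrt{\log T}$, and $f=0$ if $b=1$.
3. The pairs $(y^0,\tilde u)$ and $(y^1,\tilde u)$ have the same law.

These properties suffice. The first two and a union bound give admissibility with probability $1-o(1)$. By (A.5), deleting the last term of (A.6) changes each mixture by at most
$$
\mathbb P(\mathcal E^c)+\frac C\sigma\,\mathbb E\big[\|(D_0^{-1}-D_x^{-1})g^j\|\,1_{\mathcal E}\big]
\le o(1)+\frac C\sigma\cdot\frac{(\log T)^{1/4}}{T^{3/2}}\cdot\frac{\sigma T^{3/2}}{\sqrt{\log T}}=o(1).
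$$
After the deletion, the data are the same function of $(y^j,\tilde u)$, $w$ and the residuals outside $\mathcal I$ under both hypotheses. These three inputs are independent, so property 3 makes the two laws equal.

Put $B_0=I+\frac{1-\theta}2G$ and $B_1=I-\frac{1+\theta}2G$. Expanding the products gives
$$
MM'+\theta B_0B_0'=I+\theta B_1B_1'. \tag{A.7}
$$
Let $\zeta^0,\zeta^1,\zeta^2$ be independent standard normal vectors of the dimensions required below.

*Part (ii).* Here $\Lambda=0$. Take $f=0$ and $g^j=\sqrt\theta B_j\zeta^0$. Property 3 follows from (A.7). Property 1 holds for $\theta=c\min\{1,\sigma^2T^2/\log T\}$, which is the order claimed.

*Part (iii).* If $b=1$ the bound follows from (i), so let $b<1$. Put $\tau=c_4\sigma T^{1-a}/\sqrt{\log T}$, which tends to zero. Take $f=\tau\zeta^1$ under both hypotheses, and
$$
g^0=\sqrt\theta B_0\zeta^0+\theta(\tau+\tau^{-1})\Lambda\zeta^1,\qquad
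g^1=\sqrt\theta B_1\zeta^0+\theta\sqrt{1+\tau^{-2}}\,\Lambda\zeta^2 .
$$
Since $\tilde u=u+\tau\zeta^1$, we have $(\tau+\tau^{-1})\zeta^1=\tilde u+(\tau^{-1}\zeta^1-u)$. The vector $\tau^{-1}\zeta^1-u$ is uncorrelated with $\tilde u$, hence independent of it, and has covariance $(1+\tau^{-2})I$.

Given $\tilde u$, both $y^0$ and $y^1$ are therefore normal with mean $\theta\Lambda\tilde u$. Their covariances agree by (A.7), which proves property 3. Because $\sigma T/\sqrt{\log T}\to\infty$, property 1 holds for
$$\theta=c\min\{1,\ \tau\sigma T/\sqrt{\log T}\}\asymp\min\{1,\ T^{2-a-2b}/\log T\}.$$

In all three parts $\theta T^a\to\infty$, as Step 2 requires. This proves Theorem 1.

The priors for (i) and (ii) have $f=0$, so the paths under hypothesis $0$ have $\alpha(\cdot)\equiv\alpha_0$. This proves Corollary 1. ∎

### Proof of Theorem 2

The pre-intervention estimators of $\alpha_0,\Gamma,\mu,\Sigma$ have errors $O_p(T^{-1/2})$ (Johansen, 1995, Chapter 13), and their law does not depend on the path. We may therefore work on the event that these errors are at most $\epsilon_0=(\ell/T)^{1/2}$.

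There are finitely many selections $S_1$, and the chosen one has $S_1\alpha_0$ nonsingular with probability tending to one. It suffices to treat a fixed selection with this property. Normalise
$$\alpha_\perp'=S_2-S_2\alpha(S_1\alpha)^{-1}S_1 .$$
Take $\varrho$ so small that $S_1\alpha$ is nonsingular and the rank condition for (2) holds on the closed ball of radius $2\varrho$ about the baseline.

The number of groups is $m\asymp Th/\ell$, which diverges because $\epsilon_T\to0$. Note that $\epsilon_0\le Cm^{-1/2}$.

#### Step 1: bounds on $\Psi$

Put $D(Y)^2=\det(I+Y'Y)$. By the Cauchy–Binet formula, $D(Y)^2$ is the sum of the squares of all minors of $Y$, including the empty minor $1$. The entries of $\kappa(Y)$ are minors up to sign, and a partial derivative of a minor is zero or a minor up to sign. Hence $\kappa$ and its gradient are $O(D)$, and the gradient of $D^2$ is $O(D^2)$.

In terms of singular values, $D(Y)=\prod_i(1+\sigma_i(Y)^2)^{1/2}$. Weyl's inequality gives
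$$
D(\widetilde Y)\le(1+\|\widetilde Y-Y\|)^qD(Y). \tag{A.8}
$$
As a function of $(Y^+,Y^-)$, the matrix $\Psi$ therefore satisfies
$$
\|\Psi\|+\|\nabla\Psi\|\le C(1+\|Y^+-Y^-\|)^q. \tag{A.9}
$$
The difference $Y^+-Y^-$ is bounded by a constant times the norm of the group's auxiliary noise.

#### Step 2: approximation within a group

Fix a group. Evaluate $\alpha_\perp,\Theta_j,K_j$ at the parameters $\vartheta_g=(\alpha,\beta)(t_g/T)$ of its first date $t_g$. In this step order symbols hold in every fixed $L^s$ norm, on the event fixed above.

Put $\varepsilon_t^\pm=\varepsilon_t\pm\Sigma^{1/2}\zeta_t$. These vectors are independent $N(0,2\Sigma)$. Let $\mathcal H$ be generated by the pairs $(\varepsilon_s,\zeta_s)$ at all dates other than the $q+1$ dates of the group. Let $\bar Y$ be the matrix with rows $\mathbb E[((S_1(\Delta X_t-\mu))',Z_t')\mid\mathcal H]$. Writing $[\,\cdot\,]_t$ for the matrix with the indicated rows, define
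$$
Y^{\pm}_\circ=\bar Y+\big[((S_1\varepsilon_t^\pm)',0)\big]_t,\qquad
U_\circ=\big[\varepsilon_t^{-\prime}\alpha_\perp\big]_t,\qquad
V_{j\circ}=\mathbb E[V_j\mid\mathcal H]+\big[(\Theta_j\varepsilon_t)'\big]_t .
$$
Let $\Psi_\circ$ be $\Psi$ evaluated at $(Y_\circ^+,Y_\circ^-)$.

Since $\rho^\ell\le1/T$, Lemma 1 shows that a shock at one date of the group enters the rows for later dates with coefficients $O(T^{-b})$. It does not enter the rows for earlier dates, because $\ell>J$. The coefficient of $\varepsilon_t$ in $X_{t+j}$ is $\Theta_j+O((\ell/T)^\gamma)$. Together with (A.9), this gives
$$
Y^\pm-Y^\pm_\circ=O(\epsilon_0),\qquad\Psi-\Psi_\circ=O(\epsilon_0),\qquad V_j-V_{j\circ}=O(\epsilon_0),\qquad V_j=O(\eta).
$$

Because $\Psi Y^-=0$, the product $\Psi U$ is unchanged if we add linear combinations of the columns of $Y^-$ to $U$. We may therefore replace its row for date $t$ by the transpose of
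$$
\alpha_\perp'(\Delta_t^--\Gamma Z_t)=\alpha_\perp'\varepsilon_t^-+\{\alpha_\perp-\alpha_\perp(t/T)\}'\,\Pi_tX_{t-k}+O(\epsilon_0).
$$
The middle term is $O(\eta(\ell/T)^a)$. Consequently
$$
V_j'\Psi U-(\operatorname{tr}\Psi)K_j=V_{j\circ}'\Psi_\circ U_\circ-(\operatorname{tr}\Psi_\circ)K_j+O\big(\eta\epsilon_0+\eta^2(\ell/T)^a\big). \tag{A.10}
$$

#### Step 3: an exact moment identity

Let $\mathbb E_+$ denote expectation given $\mathcal H$ and the group's $\varepsilon^+_t$. The entry $\kappa_t(Y^-_\circ)$ does not involve row $t$ and is multilinear in the other rows, which are conditionally independent. Thus $\mathbb E_+\kappa(Y_\circ^-)=\kappa(\bar Y)$.

Put $\upsilon'=\kappa(Y_\circ^-)'U_\circ=\sum_s\kappa_s(Y^-_\circ)\,\varepsilon_s^{-\prime}\alpha_\perp$. Then
$$
\mathbb E_+\upsilon=0,\qquad\mathbb E_+[\varepsilon_t^-\upsilon']=2\kappa_t(\bar Y)\,\Sigma\alpha_\perp .
$$
For the second equality, a term with $s\ne t$ vanishes because $\varepsilon_s^-$ is conditionally independent of the pair $(\kappa_s(Y^-_\circ),\varepsilon_t^-)$. Since $\varepsilon_t=(\varepsilon_t^++\varepsilon_t^-)/2$, we obtain
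$$
\mathbb E_+[V_{j\circ}'\Psi_\circ U_\circ]=\frac{\kappa(Y_\circ^+)'\kappa(\bar Y)}{D(Y_\circ^+)^2}\,K_j=\mathbb E_+[\operatorname{tr}\Psi_\circ]\,K_j .
$$

Let $\mathcal F_g\subset\mathcal H$ be generated by the pairs $(\varepsilon_s,\zeta_s)$ with $s<t_g-k$. The quantities marked $\circ$ in group $g$ are $\mathcal F_{g+1}$-measurable, because $\ell>J+k$. So the variables $V_{j\circ}'\Psi_\circ U_\circ-(\operatorname{tr}\Psi_\circ)K_j$ are martingale differences across groups, with $L^2$ norm $O(\eta)$. By (A.10),
$$
\frac1m\sum_g\big\{V_j'\Psi U-(\operatorname{tr}\Psi)K_j(\vartheta_g)\big\}=O_p\big(\eta m^{-1/2}+\eta^2(\ell/T)^a\big). \tag{A.11}
$$

#### Step 4: the denominator

Condition on $\mathcal H$ and write $Y=Y^+_\circ$. Its rows are independent $N(\bar y_t,\Omega)$, where $\Omega=\operatorname{diag}(2S_1\Sigma S_1',0)$. Let $W$ be an independent Wishart matrix with two degrees of freedom and scale $I_q$. Its Laplace transform gives
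$$D(Y)^{-2}=\mathbb E_W\,e^{-\operatorname{tr}(YWY')/2}.$$

For fixed $W$, tilting the law of $Y$ by $e^{-\operatorname{tr}(YWY')/2}$ keeps the rows independent and changes their means to $(I+\Omega W)^{-1}\bar y_t$. By multilinearity, the tilted mean of $\kappa(Y)$ is $\kappa(\bar Y)/\det(I+\Omega W)$. Hence
$$
\mathbb E[\operatorname{tr}\Psi_\circ\mid\mathcal H]=\|\kappa(\bar Y)\|^2\;\mathbb E\bigg[\frac{e^{-\operatorname{tr}(YWY')/2}}{\det(I+\Omega W)}\,\bigg|\,\mathcal H\bigg].
$$

For fixed $Y$, the same tilt makes $W$ Wishart with scale $(I+Y'Y)^{-1}\preceq I$. The inequality $\det(I+\Omega W)\le e^{\operatorname{tr}(\Omega W)}$, Jensen's inequality and (A.8) now give
$$
\mathbb E[\operatorname{tr}\Psi_\circ\mid\mathcal H]\ge e^{-2\operatorname{tr}\Omega}\,\|\kappa(\bar Y)\|^2\,\mathbb E[D(Y)^{-2}\mid\mathcal H]\ge c\prod_{i=1}^q\frac{\sigma_i(\bar Y)^2}{1+\sigma_i(\bar Y)^2}. \tag{A.12}
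$$

It remains to bound the least singular value of $\bar Y$. The map from $(\varepsilon_{t-k},\dots,\varepsilon_{t-1})$ to $(X_{t-k},\Delta X_{t-k+1},\dots,\Delta X_{t-1})$ is block triangular, with identity diagonal and bounded entries. Also $S_1\Pi_t$ has rank $r$, uniformly over $\mathcal P$. These $k$ shocks therefore contribute to $\bar y_t$ a normal vector with covariance at least $cI_q$. They enter later rows with coefficients $O(T^{-b})$ and do not enter earlier rows.

Thus $\bar Y=Y_1+Y_2+Y_3$, with the following properties. The matrix $Y_2$ has independent normal rows with covariances at least $cI_q$. The pair $(Y_2,Y_3)$ is independent of $(Y_1,\mathcal F_g)$, and $\mathbb E\|Y_3\|\le CT^{-b}$.

Consider the first $q$ rows of $Y_1+Y_2$. Given $\mathcal F_g$, each lies within distance $x$ of the span of the other $q-1$ with probability at most $Cx$. The least singular value of a $q\times q$ matrix is at least $q^{-1/2}$ times the least of these distances. Hence $\mathbb P(\sigma_q(\bar Y)\ge c\mid\mathcal F_g)\ge1/2$.

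By (A.12), $\mathbb E[\operatorname{tr}\Psi_\circ\mid\mathcal F_g]\ge c$. The centred variables $\operatorname{tr}\Psi_\circ-\mathbb E[\operatorname{tr}\Psi_\circ\mid\mathcal F_g]$ are martingale differences with bounded variance. Together with Step 2 and (A.9), this gives
$$
\frac1m\sum_g\operatorname{tr}\Psi\ge c-o_p(1),\qquad\frac1m\sum_g|\operatorname{tr}\Psi|=O_p(1). \tag{A.13}
$$

#### Step 5: inversion

Let $\omega_g$ be the share of group $g$ in $\sum\operatorname{tr}\Psi$. Then $\sum\omega_g=1$, and (A.13) gives $\sum|\omega_g|=O_p(1)$. By (A.11),
$$\widehat K_j=\sum_g\omega_gK_j(\vartheta_g)+O_p(\epsilon_T).$$

Put $(\bar\alpha,\bar\beta)=\sum_g\omega_g\vartheta_g$. This point and all the $\vartheta_g$ are within $O_p(h^\gamma)$ of $(\alpha(\delta_0),\beta(\delta_0))$. Since $K_j$ is smooth, a Taylor expansion about $(\bar\alpha,\bar\beta)$ gives
$$\sum_g\omega_gK_j(\vartheta_g)=K_j(\bar\alpha,\bar\beta)+O_p(h^{2\gamma}),$$
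and $h^{2\gamma}\le h^a$.

The right side of (2) is locally Lipschitz in $(K_0,\dots,K_J,\Gamma)$ wherever the rank condition holds. At $K_j(\bar\alpha,\bar\beta)$ and the true $\Gamma$ it equals $\bar\alpha\bar\beta'$, whose first $r$ columns are $\bar\alpha$. Hence $\widehat\alpha(\delta_0)=\bar\alpha+O_p(\epsilon_T)$. Finally, $\bar\alpha-\alpha(\delta_0)=O_p(h^a)$. ∎

### Proof of Theorem 3

The constant estimator $\alpha_0$ shows that $\mathcal R_T\le C$. Together with Theorem 1(ii) and (iii), this settles decoupled baselines and the case $a+2b\le2$.

At a coupled baseline with $a+2b>2$, apply Theorem 2 with $\ell=\lceil C_0\log T\rceil$ and $h=(T^{1-2b}\log T)^{1/(2a+1)}$. This gives
$$
\mathcal R_T\le C\Big\{\big(T^{1-2b}\log T\big)^{a/(2a+1)}+T^{2-a-2b}(\log T)^a\Big\}.
$$
Theorem 1(i) and (iii) match the two terms up to logarithmic factors. ∎
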